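# The Game Changer Problem for Mixed Targets: Controlling Equilibria with Few Reward Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which mixed strategy profiles can be made the unique Nash equilibrium of a zero-sum game whose rewards come from a fixed finite set. Consider targets in which each player mixes over $n$ actions with probabilities that are multiples of $1/N$, and let $n\to\infty$. With $k\ge2$ equally spaced rewards, almost all targets can be installed if $n^2\le N\le\lambda^{n/2}$ for a fixed $\lambda\le\max\{1.21,\,k/\sqrt{12}\}$. Almost none can be installed if $N\ge\lambda^{n/2}$ for a fixed $\lambda>k$. This determines the number of reward levels that a typical mixed target needs, up to an absolute constant factor. For typical targets and large fixed $\lambda$, we also determine the worst-case extra cost of integer rewards over real rewards, up to an absolute constant factor. The proofs are existential.

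## 1 Introduction

We study how much control over randomized behavior a designer has when rewards must come from a small set. In the game changer problem of Han, Wu, Cheng and Zhu [8], an administrator replaces a reward matrix $R^o$ by a matrix $R$ with entries in a finite set $\Omega$, so that a chosen target becomes the only equilibrium. Their targets are pure, and they show that three reward values are necessary and sufficient in zero-sum games.

An administrator may want a mixed target instead. For example, a tournament organizer may want each of $n$ tactics to be used with a specified frequency. With real rewards, every target with equal support sizes can be installed [20]. That construction uses rewards proportional to reciprocals of products of the target probabilities, which are not available when the only outcomes are win, lose and draw.

A pure target imposes inequalities, so only the order of the rewards matters. A mixed target imposes $2n$ exact equations and a rank condition. There is also a counting obstacle: $k$ rewards give $k^{n^2}$ games, while there are about $N^{2n}$ targets with denominator $N$. We show that for typical targets this count gives the right answer, up to an absolute constant factor in $k$.

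Our contributions are as follows. In each, $\lambda>1$ and the reward set are fixed and $n\to\infty$.

- **Feasibility (Theorem 4).** For $N=\lfloor\lambda^{n/2}\rfloor$, almost all targets can be installed with $\lceil\sqrt{12}\,\lambda\rceil$ equally spaced rewards, and almost none with any set of fewer than $\lambda$ rewards. Any two distinct rewards suffice for almost all targets when $n^2\le N\le1.1^n$.
- **Cost (Theorem 6).** For $n^2\le N\le\lambda^{n/2}$ and almost all targets, every real-valued $n\times n$ design can be rounded to an integer design, moving each entry by at most $2\lambda+25$. The order $\lambda$ cannot be improved.
- **Real targets and general-sum games (Corollaries 7 and 9).** A uniformly random real target can be approximated to exponential precision, with the same bounds on the base. Dropping the zero-sum requirement in $n\times n$ games changes the exponent of the threshold for $N$ by at most a constant factor.

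The proof samples $R$ at random and estimates the probability of the $2n$ equations by Fourier analysis. The equations carry a constant fraction of the $n^2$ bits of randomness in the matrix, while the target supplies only $2n$ random numbers, so a direct union bound over frequencies fails. We bound the total Fourier mass through a large deviation estimate for the corank. We then show that, for a typical target, the only frequencies that matter are the trivial ones.

We do not remove the factor $\sqrt{12}$, and we give no efficient algorithm for finding $R$.

## 2 Related Work

The closest papers are [8], on discrete rewards with pure targets, and [20], on real rewards with mixed targets. The latter builds on the classical study of unique solutions of matrix games [3]. Payoff modification also appears in $k$-implementation [14]. Brill, Freeman and Conitzer [4] choose payoffs from given sets and ask whether an action can be in the equilibrium support. Orzech and Rinard [15] construct particular win-lose constant-sum games whose unique equilibria have exponentially large denominators. We know of no earlier result that installs almost all mixed targets of a growing denominator with a fixed reward set.

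Proving existence through a local limit theorem follows Kuperberg, Lovett and Peled [13]. For unweighted row and column sums, see the local limit theorem of Barvinok and Hartigan [2] and the rounding theorem of Baranyai [1]. Siegel's lemma gives a nonzero integer solution of our homogeneous equations at the right scale, but says nothing about its rank.

Comparing a Fourier integral with that of a lazier distribution goes back to Halász [7] and Kahn, Komlós and Szemerédi [11]. Hunter, Kwan, Sauermann and Sawhney [9] bound the probability that a sign matrix has corank $c$ by $e^{-\kappa cn}$ for a constant $\kappa>0$. We need a nearly optimal $\kappa$ for a different entry law, and derive it from a covariance inequality of Regev and Stephens-Davidowitz [16]. Lemma 12(c) is a least common denominator estimate in the sense of [17]. Lemma 14 is analogous to robust testability of random tensor codes [5, 12]. Its proof uses a theorem of Ruzsa [18] and a stability argument in the style of Hyers [10].

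## 3 Problem Setup

The row player receives $R_{ij}$ and the column player receives $-R_{ij}$. A unique equilibrium has supports of equal size [20]. We write $n$ for this size and fix the two supports.

**Definition 1 (Targets).** An *$N$-target* is a profile $(p/N,q/N)$, where $p,q\in\mathbb Z_{>0}^n$ each sum to $N$. It is *installable with $\Omega$* if some zero-sum game on the given action sets, with all $R_{ij}\in\Omega$, has it as its unique Nash equilibrium (NE).

The action sets may be larger than the supports unless we say that the game is $n\times n$. Put $H=N/n$. The number of $N$-targets is
$$\binom{N-1}{n-1}^2\ge H^{2n-2}.\tag{1}$$
"Almost all" means a fraction tending to $1$ as $n\to\infty$, for any sequence $N=N(n)$ in the stated range, with all other parameters fixed. We also say "with high probability" (whp), taking $p,q$ to be independent uniform compositions of $N$.

**Lemma 2 (Uniqueness).**

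(a) *Let $R$ be $n\times n$, let $v=t/N$, and suppose that*
$$Rq=R^\top p=t\mathbf 1\tag{2}$$
*and $R-v\mathbf 1\mathbf 1^\top$ has rank $n-1$. Then the target is the unique NE of $R$. If the entries lie in $\Omega$ and $\min\Omega<v<\max\Omega$, the target is also installable on any larger action sets.*

(b) *If a target is the unique NE of a game, it is determined by the $n\times n$ block on the supports.*

*Proof.* (a) By (2), the target is an NE with value $v$. It is fully mixed, so by complementary slackness every optimal strategy lies in the left or right kernel of $R-v\mathbf 1\mathbf 1^\top$. Both kernels are lines. On larger action sets, fill the extra rows with $\min\Omega$ and the extra columns with $\max\Omega$ against the support. These actions are strictly worse against the target, so no optimal strategy uses them.

(b) By [20, Lemma 2], uniqueness implies that $\left(\begin{smallmatrix}R&-\mathbf 1\\ \mathbf 1^\top&0\end{smallmatrix}\right)$ is invertible, where $R$ is the block. The indifference equations then determine both strategies. ∎

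In a correlated equilibrium of a zero-sum game, every conditional distribution is an optimal strategy [6]. Thus an installed target is also the unique correlated equilibrium.

**Notation.** Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=e^{2\pi ix}$. For a number, vector or matrix, $\|x\|_{\mathbb T}$ is its Euclidean distance to the nearest integer point, and its *energy* is $\|x\|_{\mathbb T}^2$. The notation $\tilde O$ hides powers of $\log n$. For $a>0$, put
$$W_a(x)=\frac1{1+a\sin^2\pi x}.$$
This is the characteristic function of the law $g_a(j)\propto\zeta^{|j|}$ on $\mathbb Z$, where $a=4\zeta/(1-\zeta)^2$ and $0<\zeta<1$. We have $g_a(0)=(1+a)^{-1/2}$.

## 4 Game Changer on Two-Player Zero-sum Games

Our results follow from one statement about random designs, proved in Section 4.1.

**Proposition 3 (Installation).** *Fix $a,b>0$ and $1<\lambda<\sqrt{1+a}$, and let $n^2\le N\le\lambda^{n/2}$. Almost all $N$-targets have the following property.*

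*Let $\bar R$ be any real $n\times n$ matrix satisfying (2) for an integer $t$. Let $R$ have independent integer entries, and put $\psi_{ij}(x)=\mathbb E\,e(x(R_{ij}-\bar R_{ij}))$. Suppose that, for all $i,j$,*

1. *$|R_{ij}-\bar R_{ij}|\le b$ always;*
2. *$|\psi_{ij}|\le W_a$;*
3. *$|\arg\psi_{ij}(x)|\le bn^{-2.05}$ for $|x|\le n^{-0.05}$.*

*Then, with positive probability, $R$ satisfies (2) with the same $t$ and $R-(t/N)\mathbf 1\mathbf 1^\top$ has rank $n-1$.*

Let $\tau_m$ be the law of the difference of two independent uniform elements of $\{0,\dots,m-1\}$, for $m\ge2$. Its characteristic function satisfies
$$\Big(\frac{\sin\pi mx}{m\sin\pi x}\Big)^2\le W_{(m^2-1)/3}(x).\tag{3}$$
To see this, use $m^2\csc^2(my)=\sum_{j=0}^{m-1}\csc^2(y+j\pi/m)$. On $|y|\le\pi/2m$, the sum over $j\ge1$ is even and convex, so it is at least its value $(m^2-1)/3$ at $0$. Hence $m^2\csc^2(my)\ge\csc^2y+(m^2-1)/3$ there. This extends to $|y|\le\pi/2$, since the left side has period $\pi/m$ and the right side decreases in $|y|$. Multiplying by $\sin^2y$ gives (3).

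Define
$$\lambda_2=\sqrt{3/2},\qquad \lambda_k=\sqrt{(\lceil k/2\rceil^2+2)/3}\quad(k\ge3).$$
Then $\lambda_k>\max\{1.21,\,k/\sqrt{12}\}$ for every $k\ge2$.

**Theorem 4 (Feasibility).** *Fix a finite set $\Omega\subset\mathbb R$ and $\lambda>1$.*

(a) *If $\Omega$ contains $k\ge2$ equally spaced values, $\lambda<\lambda_k$ and $n^2\le N\le\lambda^{n/2}$, then almost all $N$-targets are installable with $\Omega$.*

(b) *If $\lambda>|\Omega|$ and $N\ge\lambda^{n/2}$, then almost all $N$-targets are not installable with $\Omega$.*

*Proof.* (a) Positive affine maps of the rewards preserve equilibria, so we may take the $k$ values to be consecutive integers.

For $k\ge3$, take $\bar R=0$ and entries with law $\tau_m$, where $m=\lceil k/2\rceil$. This law uses $2m-1\le k$ values. Its characteristic function is nonnegative, and (3) gives condition 2 with $1+a=\lambda_k^2$.

For $k=2$, take entries uniform on $\{0,1\}$, with $t=\lfloor N/2\rfloor$ and $\bar R=(t/N)\mathbf 1\mathbf 1^\top$. Then $|\psi_{ij}(x)|=|\cos\pi x|\le W_{1/2}(x)$, because $(1-s)(1+s/2)^2\le1$ for $s\ge0$. For small $x$ we have $|\arg\psi_{ij}(x)|\le\pi|x|/N$, which gives condition 3.

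In both cases the value lies strictly between the extreme rewards. Apply Proposition 3 and Lemma 2(a).

(b) By Lemma 2(b), at most $|\Omega|^{n^2}$ targets are installable. By (1), there are at least $\lambda^{n^2-o(n^2)}$ targets. ∎

Part (a) cannot hold for all targets.

**Example 5.** Let $\Omega=\{0,\dots,k-1\}$ and $q=(h,\dots,h,h+1)$ with $h\ge k$. Reducing $Rq=t\mathbf 1$ modulo $h$ shows that the last column of the support block is constant. Its entries therefore equal the game value, and the matrix in the proof of Lemma 2(b) is singular. No target with this $q$ is installable, although $q$ is almost uniform.

We turn to the modification cost in $n\times n$ games. Let $\mathrm{Cost}_{\mathbb Z}(R^o)$ be the infimum of $\|R-R^o\|_1$ over integer matrices $R$ whose unique NE is the target. Define $\mathrm{Cost}_{\mathbb R}(R^o)$ in the same way for real matrices.

**Theorem 6 (Cost of Discreteness).** *Fix $\lambda>1$.*

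(a) *Let $n^2\le N\le\lambda^{n/2}$. For almost all $N$-targets, every real matrix having the target as an NE is within $2\lambda+25$ in each entry of an integer matrix having it as the unique NE. Hence, simultaneously for all $R^o$,*
$$\mathrm{Cost}_{\mathbb Z}(R^o)\le\mathrm{Cost}_{\mathbb R}(R^o)+(2\lambda+25)n^2.$$

(b) *Let $\lambda>3$ and $N\ge\lambda^{n/2}$. For any $R^o$ chosen before the target, almost all $N$-targets have $\mathrm{Cost}_{\mathbb Z}(R^o)\ge(\lambda/6-1/2)n^2$. In contrast, $\mathrm{Cost}_{\mathbb R}(0)=0$ for every target.*

*Proof.* (a) The given matrix satisfies (2) for a real $t$. Adding a constant of size at most $1/N$ gives a matrix $\bar R$ for which $t$ is an integer. Take
$$R_{ij}=\lfloor\bar R_{ij}+\tfrac12+U_{ij}\rfloor+T_{ij},$$
where $U_{ij}$ is a sum of $49$ uniform variables on $[-\frac12,\frac12]$ and $T_{ij}\sim\tau_m$ with $m=\lfloor\sqrt3\lambda\rfloor+1$. All these variables are independent.

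Then $|R_{ij}-\bar R_{ij}|\le\sqrt3\lambda+25$. Condition 2 follows from (3), with $1+a=(m^2+2)/3>\lambda^2$.

The rounded term equals an integer $y$ with probability $\phi(y-\bar R_{ij})$, where $\phi$ is the density of a sum of $50$ uniform variables. By Poisson summation, its factor in $\psi_{ij}(x)$ is
$$\sum_{h\in\mathbb Z}e(-h\bar R_{ij})\Big(\frac{\sin\pi(h-x)}{\pi(h-x)}\Big)^{50}=\Big(\frac{\sin\pi x}{\pi x}\Big)^{50}+O(|x|^{50})$$
for small $x$. This gives condition 3. Apply Proposition 3 and Lemma 2(a).

(b) Unit cubes around the integer matrices within $\ell_1$ distance $(\lambda/6-1/2)n^2$ of $R^o$ lie in an $\ell_1$ ball of radius $\lambda n^2/6$. That ball has volume at most $(e\lambda/3)^{n^2}$, which is negligible compared with (1). For the last claim, scale down any real design for the target; one exists by [20, Theorem 3]. ∎

**Corollary 7 (Real Targets).** *Draw two strategies on $n$ actions independently and uniformly from the simplex. Consider the event that some $n\times n$ game over $\Omega$ has a unique NE within $\lambda^{-n/2}$ of them in every coordinate. For fixed $\lambda>1$, its probability tends to $1$ if $\Omega$ contains $k\ge2$ equally spaced values and $\lambda<\lambda_k$. It tends to $0$ if $\lambda>|\Omega|$.*

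*Proof.* Take $\lambda<\lambda'<\lambda_k$ and $N=\lfloor\lambda'^{\,n/2}\rfloor$. A uniform strategy is the vector of gaps between $n-1$ uniform points of $[0,1]$. Move each point $u$ to $\lceil(N-1)u\rceil/N$. The new points are distinct whp, and conditionally on this they give a uniform composition. Each gap moves by at most $2/N$, so Theorem 4(a) applies.

Conversely, one game serves a set of targets of probability at most $\big((n-1)!\,(2\lambda^{-n/2})^{n-1}\big)^2$, and there are $|\Omega|^{n^2}$ games. ∎

### 4.1 Proof of Proposition 3

A *frequency* is a pair $(\theta,\eta)\in\mathbb T^n\times\mathbb T^n$. We associate with it the matrix
$$\xi(\theta,\eta)=\theta q^\top+p\eta^\top.$$
The *major arc* $\mathfrak M$ is the image in $\mathbb T^{2n}$ of the real pairs for which every entry of $\xi$ has absolute value at most $n^{-0.05}$.

Consider continuous functions $f_{ij}:\mathbb T\to[0,1]$ with
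$$f_{ij}\le W_a,\qquad f_{ij}(x)\ge e^{-C_0x^2}\ \text{ for }|x|\le1/C_0.\tag{4}$$
Put $F(\xi)=\prod_{i,j}f_{ij}(\xi_{ij})$. For a prime $\ell$ and $z,w\in\mathbb F_\ell^n$, define
$$M=\int_{\mathfrak M}F(\xi),\qquad \mathcal I(z,w)=\int_{\mathbb T^{2n}}F(\xi+zw^\top/\ell).$$
Write $\langle p\rangle$ and $\langle q\rangle$ for the spans modulo $\ell$. Call $z$ *far* if its Hamming distance from $\langle p\rangle$ is at least $n/4$, and define far $w$ using $\langle q\rangle$. The next lemma is proved in the Appendix.

**Lemma 8 (Fourier Mass).** *Fix $a,\lambda$ as in Proposition 3, a constant $C_0$ and a prime $\ell$, and let $n^2\le N\le\lambda^{n/2}$. Whp the following hold uniformly over all families satisfying (4).*

(a) $\mathcal I(0,0)=(1+o(1))M$.

(b) *$\mathcal I(z,w)\le C_1^nM$ for all $z,w$, where $C_1$ depends only on $a$ and $C_0$.*

(c) *$\sum_{z\notin\langle p\rangle}\mathcal I(z,w)=o(M)$ uniformly over far $w$, and symmetrically for far $z$.*

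Take $f_{ij}=|\psi_{ij}|$. Conditions 1 and 2 give (4), with $C_0$ depending only on $b$. Fix a prime $\ell>\max\{2,(4C_1)^2\}$.

**The equations.** Let $E$ be the event (2). Since $\bar R$ satisfies (2), Fourier inversion gives
$$\Pr(E)=\int_{\mathbb T^{2n}}\prod_{i,j}\psi_{ij}(\xi_{ij}).$$
The product does not depend on the real representatives of $\theta,\eta$, because $t$ is an integer. On $\mathfrak M$ its argument is $o(1)$, by condition 3. Lemma 8(a) therefore gives
$$\Pr(E)=(1+o(1))M>0.\tag{5}$$

**The rank.** Write $v=t/N=t_0/N_0$ in lowest terms. The equation $N_0s=t_0\sum_jw_j$ defines a hyperplane $\mathcal H$ in $\mathbb F_\ell^{n+1}$. Let $Y$ count the pairs $(w,s)\in\mathcal H$ with $w\notin\langle q\rangle$ and $Rw\equiv s\mathbf 1\pmod\ell$.

Suppose that $R-v\mathbf 1\mathbf 1^\top$ has rank at most $n-2$. The integer solutions of $Rw=s\mathbf 1$ and $N_0s=t_0\sum_jw_j$ then form a saturated lattice of rank at least $2$. Its reduction modulo $\ell$ has dimension at least $2$, and $w$ determines $s$. Hence $Y\ge\ell^2-\ell$.

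Fourier inversion on $\mathbb T^{2n}\times\mathbb F_\ell^n$ gives
$$\Pr(E,\ Rw\equiv s\mathbf 1)\le\ell^{-n}\sum_z\mathcal I(z,w).$$
For $z\in\langle p\rangle$, translating $\eta$ shows that $\mathcal I(z,w)=\mathcal I(0,0)$. Since $|\mathcal H|=\ell^n$,
$$\mathbb E[Y\mathbf 1_E]\le\ell\,\mathcal I(0,0)+\ell^{1-n}\sum_{z\notin\langle p\rangle,\ w\notin\langle q\rangle}\mathcal I(z,w).$$

By Lemma 8(c), the pairs in which $z$ or $w$ is far contribute $o(\ell^nM)$ to the sum. There are at most $(\ell\,2^n\ell^{n/4})^2$ other pairs. By Lemma 8(b) and the choice of $\ell$, they also contribute $o(\ell^nM)$. Thus $\mathbb E[Y\mathbf 1_E]\le(\ell+o(1))M$.

By Markov's inequality, $E$ occurs together with rank at most $n-2$ with probability at most $(\frac1{\ell-1}+o(1))M$. This is smaller than (5). On $E$ the rank is at most $n-1$, so the proposition follows. ∎

## 5 Game Changer on General-sum Games

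A second reward matrix gives the designer more freedom, but the threshold remains exponential in $n$.

**Corollary 9 (General-sum Feasibility).** *Consider two-player $n\times n$ games in which both players' rewards lie in a fixed finite set $\Omega$. Under the hypotheses of Theorem 4(a), almost all $N$-targets are the unique NE of such a game. If $N\ge\lambda^n$ for a fixed $\lambda>|\Omega|$, almost none are.*

*Proof.* Let $\omega,\omega'$ be the ends of the progression of $k$ values. Use the matrix $R$ from Theorem 4(a), and give the column player $\omega+\omega'-R_{ij}\in\Omega$. This constant-sum game has the same equilibria as $R$. For the converse, compare the $|\Omega|^{2n^2}$ games with (1). ∎

## 6 Appendix

We prove Lemma 8. Throughout, $n$ is large and $n^2\le N\le\lambda^{n/2}$. Constants may depend on the fixed parameters. Let $r=\lfloor n/2\rfloor$, and write $\hat x$ for the first $r$ coordinates of a vector $x$.

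### 6.1 Matrices of Large Corank

**Lemma 10 (Corank).** *Let $X$ be an $n\times n$ matrix with independent entries of law $g_a$. For every $A\ge2$ and $0\le c\le n$,*
$$\Pr(\operatorname{rank}X\le n-c)\le A^n\,g_a(0)^{(1-1/A)cn}.$$

*Proof.* Assume $c\ge1$. We deform the point mass at $0$ into $g_a$ and track the probability along the way.

*Step 1: the deformation.* For $T>1$, let $G_T(j)=e^{-\beta j^2}/T$, where $\beta$ is determined by $\sum_{j\in\mathbb Z}e^{-\beta j^2}=T$. Let $G_1$ be the point mass at $0$. If $\sigma_T^2$ is the variance of $G_T$, then
$$\frac{\partial\log G_T(j)}{\partial\log T}=\frac{j^2}{\sigma_T^2}-1.\tag{6}$$

The function $y\mapsto\zeta^{\sqrt y}$ is completely monotone. By Bernstein's theorem, $g_a=\mathbb E\,G_T$ for a random $T>1$. Set $\mu_u=\mathbb E\,G_{\max(1,uT)}$ for $0<u\le1$, and call a sample *active* if its $uT$ exceeds $1$.

By (6), $\mu_u$ is Lipschitz in $\log u$ in total variation, and it is differentiable outside a countable set. A dot denotes the derivative in $\log u$. Since $G_T(0)=1/T$,
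$$\dot\mu_u(0)=-\gamma\mu_u(0),\qquad\text{where }\gamma=\Pr(\text{active}\mid\text{the sample is }0).$$

*Step 2: one row.* Let $x\sim\mu_u^{\otimes n}$, and let $V\subseteq\mathbb R^n$ be a subspace of codimension $s$. We claim that
$$\dot{\Pr}(x\in V)\le-\gamma s\Pr(x\in V).\tag{7}$$

Condition on the parameters $T$ of all coordinates, and let $S$ be the active set. Put $L=V\cap\mathbb Z^S$ and $\rho(x)=\exp(-\sum_{j\in S}\beta_jx_j^2)$. Conditioning on $x\in L$ does not increase $\mathbb E(w\cdot x)^2$ for any $w$ [16]. Indeed, substituting $y_1=y+x$ and $y_2=y-x$ gives
$$\sum_{x\in L,\ y\in\mathbb Z^S}\rho(x)\rho(y)\big((w\cdot y)^2-(w\cdot x)^2\big)=\sum_{D\in\mathbb Z^S/2L}\Big(\sum_{y_1\in D}\sqrt{\rho(y_1)}\,w\cdot y_1\Big)^2\ge0.$$

So, given $x\in L$, the second moment matrix of $(x_j/\sigma_j)_{j\in S}$ is at most the identity. Its rank is at most $\dim(V\cap\mathbb R^S)$. By (6), the logarithmic derivative of the conditional probability of $x\in V$ is at most $\dim(V\cap\mathbb R^S)-|S|$.

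Fix a set $S_0$ of $s$ coordinates with $V\cap\mathbb R^{S_0}=\{0\}$. The last quantity is at most $-|S\cap S_0|$. Averaging over the parameters gives
$$\dot{\Pr}(x\in V)\le-\sum_{j\in S_0}\Pr(j\text{ active},\ x\in V).$$

Let $\pi_j$ be the probability that $x$, with its $j$th coordinate set to zero, lies in $V$. Then
$$\Pr(j\text{ inactive},\,x\in V)=\Pr(j\text{ inactive})\,\pi_j,\qquad\Pr(j\text{ active},\,x\in V)\ge\Pr(j\text{ active},\,x_j=0)\,\pi_j.$$
Hence $\Pr(j\text{ active}\mid x\in V)\ge\gamma$, which proves (7).

*Step 3: all rows.* Let $\Psi_m$ be the probability that $m$ independent rows of law $\mu_u^{\otimes n}$ have rank at most $m-c$. Thus $\Psi_{c-1}=0$.

Differentiate one row at a time. That row affects the event only when the others span a space $V$ of dimension exactly $m-c$, and then the event says that the row lies in $V$. For $c\le m\le n$, (7) gives
$$\dot\Psi_m\le-\gamma\,m(n-m+c)(\Psi_m-\Psi_{m-1})\le-\gamma cn(\Psi_m-\Psi_{m-1}).$$
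Here we used $\Psi_m\ge\Psi_{m-1}$ and $m(n-m+c)\ge cn$.

The sum $\Phi=\sum_{m=c}^nA^{-m}\Psi_m$ therefore satisfies $\dot\Phi\le-\gamma cn(1-1/A)\Phi$. So $\Phi/\mu_u(0)^{(1-1/A)cn}$ is nonincreasing in $u$. Since $\Phi\le1$ and $\mu_u(0)\to1$ as $u\to0$, this ratio is at most $1$. Finally, $\Psi_n\le A^n\Phi$; take $u=1$. ∎

### 6.2 Typical Targets

In a uniform composition of $N'\ge N/4$ into $n'\le n$ parts, any $s<n'$ specified parts take specified values with probability at most
$$\binom{N'-1}{n'-s-1}\Big/\binom{N'-1}{n'-1}\le(5/H)^s.\tag{8}$$
Hence, for any finite set $S$,
$$\Pr(\text{at least }s\text{ parts lie in }S)\le2^n(5|S|/H)^s.\tag{9}$$
Also, at most $n/100$ coordinates of $p$ or of $q$ can exceed $100H$.

**Lemma 11 (Pigeonhole).** *For every $\beta>0$ there is an integer $d\ge1$ with the following property. Let $\nu:\mathbb Z\to[0,\infty)$ be even and subadditive. Let $S\subseteq[1,100H]$ contain at least $\beta H$ integers, with $\nu\le\delta$ on $S-S$. Then $\nu(dm)\le d\delta$ for all integers $0\le m\le H/d$.*

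*Proof.* Let $u=\lceil200/\beta\rceil$ and $d=u!$. The sets $S+jm$ for $0\le j\le u$ lie in $[1,101H]$, so two of them meet. Then $jm\in S-S$ for some $1\le j\le u$, and $j$ divides $d$. ∎

**Lemma 12 (Typical Targets).** *The following hold whp for $q$, and likewise for $p$.*

(a) *$\max_jq_j\le H\log^2n$ and $\sum_{j\le r}q_j\le3N/4$.*

(b) *Fix $\alpha,C>0$ and a family of at most $e^{Cn}$ sets of integers. Every member containing $q_j$ for at least $\alpha n$ indices $j$ has at least $\beta H$ elements, where $\beta=\beta(\alpha,C)>0$.*

(c) *For a constant $\kappa>0$ and all real $y$, $\ \|y\hat q\|_{\mathbb T}^2\ge\kappa n\min\{1,H^2\|y\|_{\mathbb T}^2\}$.*

(d) *If $I,J\subseteq[n]$ each omit at most $n^{0.7}$ indices, there are integer vectors $u,u'$ supported on $I,J$ with $u\cdot p=u'\cdot q=1$. Moreover, $\xi(\theta,\eta)$ vanishes modulo $1$ on $I\times J$ only if $(\theta_I,\eta_J)\equiv(cp_I,-cq_J)$ for some real $c$.*

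*Proof.* (a) For integers $0\le x\le N$ we have $\Pr(q_1>x)\le(1-x/N)^{n-1}$. This bounds the maximum and gives $\mathbb Eq_1^2=O(H^2)$. The parts are exchangeable with fixed sum, so they are nonpositively correlated. Chebyshev's inequality gives the second claim.

(b) Use (9) and a union bound.

(c) Let $\kappa$ be small, and suppose that $\|y\hat q\|_{\mathbb T}^2<\kappa n$. Then $\|yq_j\|_{\mathbb T}>10\sqrt\kappa$ for at most $n/100$ indices $j\le r$.

Apply (b) to the $N^2$ sets $\{m\in[1,100H]:\|y_0m\|_{\mathbb T}\le11\sqrt\kappa\}$, where $y_0\in N^{-2}\mathbb Z/\mathbb Z$. Choosing $y_0$ nearest to $y$ gives a set of at least $\beta H$ integers on which $\|ym\|_{\mathbb T}\le12\sqrt\kappa$. The constant $\beta$ does not depend on $\kappa$.

By Lemma 11, $\|mdy\|_{\mathbb T}\le24d\sqrt\kappa<1/4$ for all $0\le m\le H/d$. By induction, $\|mdy\|_{\mathbb T}=m\|dy\|_{\mathbb T}$ in this range. So $y=h/d+O(\sqrt\kappa/H)$ for an integer $h$.

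For each fixed $d'\ge2$, whp at least $n/5$ coordinates of $\hat q$ are not divisible by $d'$. Indeed, given $q_1+q_2+q_3$, the pair $(q_1,q_2)$ is uniform on a triangle whose side tends to infinity in probability. So the residues of any two parts are asymptotically independent and uniform, and Chebyshev's inequality applies.

If $d\nmid h$, more than $n/100$ indices $j\le r$ therefore have $\|yq_j\|_{\mathbb T}\ge1/d-O(\sqrt\kappa)>10\sqrt\kappa$. This is a contradiction. Hence $\|y\|_{\mathbb T}=O(\sqrt\kappa/H)$, and $\|yq_j\|_{\mathbb T}=q_j\|y\|_{\mathbb T}$ whenever $q_j\le100H$.

By (9), whp at least $n/4$ coordinates of $\hat q$ lie in $[\beta'H,100H]$, for a constant $\beta'>0$. Thus $\|y\hat q\|_{\mathbb T}^2\ge\beta'^2nH^2\|y\|_{\mathbb T}^2/4$. This proves (c), after decreasing $\kappa$ if necessary.

(d) A common divisor $g\ge2$ of the coordinates of $q_J$ would satisfy $g\le100H$. Then $y=1/g$ would contradict (c). This gives $u'$, and similarly $u$.

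If $\theta q^\top+p\eta^\top\equiv0$ on $I\times J$, multiplying by $u'$ on the right gives $\theta_I\equiv cp_I$ with $c=-\eta\cdot u'$. Multiplying by $u^\top$ on the left then gives $\eta_J\equiv-cq_J$. ∎

**Lemma 13 (First Moments).** *Fix $a_0$ with $\lambda<\sqrt{1+a_0}$. There is a constant $a_*$ such that whp*
$$\int_{\mathbb T^{2n}}\prod_{i,j\le n}W_{a_0}(\xi_{ij})\le n^{3n}N^{-2n},\qquad\int_{\mathbb T^{2r}}\prod_{i,j\le r}W_{a_*}(\xi_{ij})\le n^{2n}N^{-2r}.$$
*Moreover, whp $\Pr_x(x\cdot q=0)\le n^2/N$ for $x\sim g_{a_0}^{\otimes n}$, and likewise for $p$.*

*Proof.* The first integral equals $\Pr_X(Xq=0,\ X^\top p=0)$, where $X$ has independent entries of law $g_{a_0}$. A subspace of dimension $c$ contains at most $N^c$ points of $\{1,\dots,N\}^n$. By (1), the mean of the integral over targets is at most
$$H^{2-2n}\sum_{c=0}^nN^{2c}\Pr(\operatorname{rank}X\le n-c).$$
Choose $A$ so that $\lambda\le g_{a_0}(0)^{-(1-1/A)}$. By Lemma 10, each summand is at most $A^n$. The mean is therefore at most $n^{2n}N^{-2n}e^{O(n)}$, and Markov's inequality applies.

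For the second integral, choose $a_*$ with $(1+a_*)^{r/4}\ge N^2$. The same argument, with (8) and $A=2$, bounds its mean by $(5/H)^{2r}(r+1)2^r$. Again apply Markov's inequality.

For the last claim, $\Pr(x=0)\le1/N$, and a nonzero constant vector is never orthogonal to $q$. If $x_i\ne x_j$, a solution $q$ of $x\cdot q=0$ is determined by the composition obtained by merging its parts $i$ and $j$. The fraction of solutions is therefore at most $\binom{N-1}{n-2}/\binom{N-1}{n-1}\le2n/N$. The mean is at most $3n/N$, and Markov's inequality finishes the proof. ∎

### 6.3 Frequencies of Low Energy

**Lemma 14 (Rigidity).** *For every constant $B\ge1$ there is an integer $d\ge1$ such that the following holds whp. Whenever $\xi(\theta,\eta)$ has energy at most $Bn\log n$, there is a real $c$ with*
$$\|d\theta_i-cp_i\|_{\mathbb T}\le n^{-0.1}/H,\qquad\|d\eta_j+cq_j\|_{\mathbb T}\le n^{-0.1}/H$$
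*for every row $i$ and column $j$ of $\xi$ that has energy at most $Bn^{0.6}$.*

*Proof.* We prove the bounds with $\tilde O(n^{-0.2}/H)$ on the right. Rounding $\theta$ to multiples of $1/(nN)$ changes each entry of $\xi$ by at most $1/n$. After doubling $B$, we may therefore assume that $\theta$ lies on this grid. Define
$$\nu(m)=\min_y\|m\hat\theta+y\hat p\|_{\mathbb T},\qquad P_\Delta=\{m\in\mathbb Z:\ |m|\le\Delta H,\ \nu(m)\le\Delta\}.$$
The function $\nu$ is even and subadditive, so $P_\Delta\pm P_{\Delta'}\subseteq P_{\Delta+\Delta'}$. At least $0.98n$ columns $j$ have energy at most $100B\log n$ and $q_j\le100H$. For these *good* columns, $q_j\in P_{\log n}$.

*Step 1: $P_{\log n}$ has polynomial density.* Let $\Theta$ be the set of grid vectors $\hat\theta$ for which some $\hat\eta$ makes the upper left $r\times r$ block of $\xi$ have energy at most $Bn\log n$.

Each member of $\Theta$ gives a box of side $1/(nN)$ in $\mathbb T^{2r}$, and these boxes are disjoint. Since $W_{a_*}(x)\ge\exp(-a_*\pi^2\|x\|_{\mathbb T}^2)$, the second integrand of Lemma 13 is at least $n^{-O(n)}$ on them. Hence $|\Theta|\le n^{O(n)}$ whp.

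Both $\Theta$ and the associated sets $P_{\log n}$ are determined by $p$ and $\hat q$. Given these, the remaining coordinates of $q$ form a uniform composition, whp of a number at least $N/4$. More than $n/4$ good columns lie outside the first $r$. By (9) and a union bound over $\Theta$, whp every frequency under consideration satisfies
$$|P_{\log n}|\ge n^{-C}H$$
for a constant $C$.

*Step 2: constant density at a larger scale.* We have $|P_{n^{0.3}}|\le3n^{0.3}H$. Among the scales $\Delta=5^j\log n\le n^{0.3}/5$ with $j\ge0$, one therefore satisfies $|P_{5\Delta}|\le K|P_\Delta|$, for a constant $K$.

We use the following theorem of Ruzsa [18] (see also [19, Chapter 5]). *If a finite set $P\subset\mathbb Z$ has $|P+P|\le K|P|$, then $2P-2P$ contains a proper generalized arithmetic progression $Q$ of rank at most $C(K)$ and size at least $|P|/C(K)$.*

Taking $P=P_\Delta$ gives $Q\subseteq P_{4\Delta}$. Choose a maximal family of disjoint translates $x+Q$ with $x\in P_\Delta$. They lie in $P_{5\Delta}$, so there are $O(1)$ of them. The corresponding sets $x+Q-Q$ cover $P_\Delta$. One of these contains $q_j$ for a constant fraction of the good columns.

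Such a set is described by $O(1)$ integers of absolute value at most $N$, so it belongs to a fixed family of $e^{O(n)}$ sets. By Lemma 12(b), its intersection $S$ with $[1,100H]$ has at least $\beta H$ elements, for a constant $\beta>0$. Also $S-S\subseteq2Q-2Q\subseteq P_{16\Delta}$.

Lemma 11 now gives a constant $d$, and numbers $y(m)\in\mathbb T$ with $y(0)=0$, such that
$$\|md\hat\theta+y(m)\hat p\|_{\mathbb T}=O(n^{0.3})\qquad(0\le m\le L:=\lfloor H/d\rfloor).\tag{10}$$

*Step 3: $y$ is nearly linear.* By (10) and Lemma 12(c),
$$\|y(m+m')-y(m)-y(m')\|_{\mathbb T}\le\delta=O(n^{-0.2}/H)\qquad(m+m'\le L).$$
Lift $y$ to real values so that $y(0)=0$ and $|y(m+1)-y(m)-y(1)|\le\delta$. The real number $y(m+m')-y(m)-y(m')$ vanishes at $m'=0$ and changes by at most $2\delta$ when $m'$ increases by one. It is always within $\delta$ of an integer, so it always has absolute value at most $\delta$.

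Put $c=-y(L)/L$ and $\tilde y(m)=y(m)+cm$, so that $\tilde y(L)=0$. Let $|\tilde y|$ attain its maximum $y_*$ at $m$, and let $m'=\min\{m,L-m\}$. Then $|\tilde y(m')|\ge y_*-\delta$, and so
$$y_*\ge|\tilde y(2m')|\ge2y_*-3\delta.$$
Thus $y_*\le3\delta$. With (10) and Lemma 12(a), this gives
$$\|m(d\hat\theta-c\hat p)\|_{\mathbb T}=\tilde O(n^{0.3})\tag{11}$$
for $0\le m\le L$. By the triangle inequality, (11) holds for all $0\le m\le H\log^2n$.

*Step 4: columns and rows.* We have
$$d\,\xi_{ij}=(d\theta_i-cp_i)q_j+p_i(d\eta_j+cq_j).$$
If column $j$ has energy at most $Bn^{0.6}$, then (11) with $m=q_j$ gives $\|(d\eta_j+cq_j)\hat p\|_{\mathbb T}=\tilde O(n^{0.3})$. By Lemma 12(c), $\|d\eta_j+cq_j\|_{\mathbb T}=\tilde O(n^{-0.2}/H)$.

This bound covers all but $n^{0.4}\log n$ columns. Hence $\|p_i(d\eta+cq)\|_{\mathbb T}=\tilde O(n^{0.3})$ for every $i$. If row $i$ has energy at most $Bn^{0.6}$, it follows that $\|(d\theta_i-cp_i)\hat q\|_{\mathbb T}=\tilde O(n^{0.3})$. Apply Lemma 12(c) once more. ∎

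### 6.4 Proof of Lemma 8

Fix $a_0<a$ with $\lambda<\sqrt{1+a_0}$. Since $\sin^2\pi x\ge4\|x\|_{\mathbb T}^2$, there is $\varepsilon>0$ with
$$f_{ij}(x)\le W_a(x)\le e^{-\varepsilon\|x\|_{\mathbb T}^2}\,W_{a_0}(x).\tag{12}$$
Let $B=\max\{1,7/\varepsilon\}$. Assume the conclusions of Lemmas 12 and 13, and of Lemma 14 with the constant $\ell^2B$.

We use one positivity fact. For integer linear forms $L_j$ on a torus and arbitrary shifts $s_j$,
$$\int\prod_jW_{a'}(L_j+s_j)\le\int\prod_jW_{a'}(L_j)\qquad(a'>0).\tag{13}$$
Indeed, if the $x_j$ are independent with law $g_{a'}$, the right side is $\Pr(\sum_jx_jL_j=0)$. The left side is the expectation of $e(x\cdot s)$ on this event.

In Steps 1–4, assume that $z=w=0$ or that $w$ is far. Represent $z,w$ by integer vectors, and put $\Xi=\xi+zw^\top/\ell$.

*Step 1: high energy.* The box $|\theta_i|,|\eta_j|\le1/(nN)$ shows that $M\ge e^{-4C_0}(nN)^{-2n}$. By (12), (13) and Lemma 13, the frequencies at which $\Xi$ has energy above $Bn\log n$ contribute at most
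$$n^{-7n}n^{3n}N^{-2n}\le n^{-n}M$$
to $\mathcal I(z,w)$. From now on, $\Xi$ has energy at most $Bn\log n$.

*Step 2: the light block.* Call a row or column of $\Xi$ *heavy* if its energy exceeds $n^{0.6}$. Let $I,J$ be the sets of the other rows and columns. The number $h$ of heavy rows and columns is $\tilde O(n^{0.4})$.

Apply Lemma 14 to $(\ell\theta,\ell\eta)$, and put $D=d\ell$. On $I\times J$ we obtain, modulo $1$,
$$\Xi\equiv Z+\theta'q^\top+p\eta'^\top,\qquad Z=\frac{xq^\top+py^\top}{D}+\frac{zw^\top}{\ell},$$
where $x,y$ are integer vectors and $\|\theta'\|_\infty,\|\eta'\|_\infty\le n^{-0.1}/H$.

The entries of $\theta'q^\top+p\eta'^\top$ are $\tilde O(n^{-0.1})$, and those of $Z$ are multiples of $1/D$. So each row and column of $Z$ has $O(n^{0.6})$ non-integer entries. Modulo $1$, the matrix $Z$ has at most $D^3$ distinct columns, and a non-integer column can occur only $O(n^{0.6})$ times. Thus all but $O(n^{0.6})$ columns are integer vectors. The same holds for rows.

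By Lemma 12(d), choose $u,u'$ supported on these rows and columns with $u\cdot p=u'\cdot q=1$. Then $u^\top Z$ and $Zu'$ are integer vectors. On $I\times J$ it follows that
$$Z\equiv(\mathrm{Id}-pu^\top)Z(\mathrm{Id}-u'q^\top)=z'w'^\top/\ell,$$
where $z'=z-(u\cdot z)p$ and $w'=w-(u'\cdot w)q$.

If $w$ is far, then $w'$ has at least $n/5$ nonzero entries modulo $\ell$ on $J$. The rows of $Z$ are sparse, so $z'\equiv0\pmod\ell$ on $I$. This also holds when $z=0$. We conclude two things.

- Modulo $\ell$, the vector $z$ agrees on $I$ with a multiple of $p$. In particular, $h$ is at least the Hamming distance $\operatorname{dist}(z)$ from $z$ to $\langle p\rangle$.
- The block $\Xi_{IJ}$ is *tame*, meaning that it has energy at most $Bn\log n$ and is congruent to some $\theta'q^\top+p\eta'^\top$ with $\|\theta'\|_\infty,\|\eta'\|_\infty\le n^{-0.1}/H$.

*Step 3: integrating the light block.* Fix such sets $I,J$. Let $M_{IJ}$ be the integral of $\prod_{I\times J}f_{ij}(\Xi_{ij})$ over those $(\theta_I,\eta_J)$ for which the block is tame. We claim that
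$$M_{IJ}\le(nN)^h\,e^{\tilde O(1)h}M.\tag{14}$$
By the first conclusion of Step 2, a translation of $\eta_J$ removes the shift $zw^\top/\ell$. So we may assume $\Xi=\xi$.

Consider a tame block. We have $\|p_I\|_2^2,\|q_J\|_2^2\ge nH^2/4$. Replace $(\theta',\eta')$ by $(\theta'+sp_I,\eta'-sq_J)$, with $s$ chosen so that $\eta'\perp q_J$. Then $s=O(n^{-0.1}/H^2)$, so all coordinates remain $\tilde O(n^{-0.1}/H)$. The energy of the block is now
$$\|\theta'\|_2^2\|q_J\|_2^2+\|p_I\|_2^2\|\eta'\|_2^2.$$
Hence $\|\theta'\|_2,\|\eta'\|_2=\tilde O(1/H)$. By Lemma 12(d), $(\theta_I,\eta_J)\equiv(\theta'+cp_I,\ \eta'-cq_J)$ for some $c$.

Extend this frequency by choosing each missing $\theta_i$ within $1/(nN)$ of $cp_i$, and each missing $\eta_j$ within $1/(nN)$ of $-cq_j$. These extensions have measure at least $(nN)^{-h}$. They lie in $\mathfrak M$, and each added row or column has energy $\tilde O(1)$. The lower bound in (4) and Fubini's theorem give (14).

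*Step 4: integrating the heavy rows and columns.* Discard the factors in which both the row and the column are heavy. With $(\theta_I,\eta_J)$ fixed, the remaining variables separate.

A heavy row $i$ has energy at least $n^{0.6}/2$ on $J$. By (12) and (13), its integral over $\theta_i$ is at most
$$e^{-\varepsilon n^{0.6}/2}\Pr(x_J\cdot q_J=0)\le e^{-\varepsilon n^{0.6}/2}\,g_{a_0}(0)^{-h}\,\frac{n^2}{N},$$
where $x\sim g_{a_0}^{\otimes n}$. The last step uses Lemma 13 and the event that $x$ vanishes outside $J$. The same bound holds for a heavy column.

Since $h=\tilde O(n^{0.4})$, combining this with (14) shows that a given pair $(I,J)$ contributes at most $e^{-h\sqrt n}M$. There are at most $(2n)^h$ pairs for each $h$. Therefore
$$\mathcal I(z,w)\le M\Big(n^{-n}+\sum_{h\ge\operatorname{dist}(z)}\big(2ne^{-\sqrt n}\big)^h\Big).\tag{15}$$

*Step 5: conclusion.* Taking $z=w=0$ in (15) proves (a), since $\mathcal I(0,0)\ge M$.

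At most $\ell(n\ell)^s$ vectors $z$ have $\operatorname{dist}(z)=s$, and there are $\ell^n$ vectors in all. Summing (15) over $z\notin\langle p\rangle$ proves (c) for far $w$. The other case is symmetric.

For (b), the family $f_{ij}=W_a$ itself satisfies (4) with a suitable constant. Let $M_W$ be its major arc integral. By (13) and part (a) for this family, $\mathcal I(z,w)\le2M_W$ for all $z,w$.

Let $\mathcal K$ be the set of real matrices $\theta q^\top+p\eta^\top$ whose entries have absolute value at most $n^{-0.05}$. It is convex, contains $0$, has dimension $2n-1$, and injects into $\mathbb T^{n\times n}$. By Lemma 12(d), $\mathfrak M$ is its preimage. So $M$ and $M_W$ are the same constant multiple of the corresponding Lebesgue integrals over $\mathcal K$.

By (4), there is $C'\ge1$, depending only on $a$ and $C_0$, such that $W_a(x)\le f_{ij}(x/C')$ for $|x|\le1/2$. Rescaling $\mathcal K$ gives $M_W\le C'^{\,2n}M$. This proves (b). ∎
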